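# The Minimax Rate for Stochastic Remes Algorithms

Claude

*Autonomous unpublished manuscript*

We consider the estimation, from $n$ values with Gaussian noise, of the best uniform approximation to $f$ by $h_0=1,h_1,\dots,h_N$. Here $N\ge2$, the derivatives $h_1',\dots,h_N'$ form a smooth extended Tchebycheff system, and $h_0,\dots,h_N,f$ satisfy Haar's condition. For such $f$ in the unit ball of $C^2$, the minimax order in probability is $n^{-1/3}$ for sequential designs and $(\log n/n)^{1/3}$ for fixed designs. Exact sequential orders, all slower than $n^{-1/2}$, are also obtained for $C^s$ and, in the polynomial case, for functions bounded and holomorphic in a disc.

## 1. INTRODUCTION

From noisy values of a regression function, an extreme value can usually be estimated more accurately than the point where it is attained. The optimal order for the point depends on the smoothness (Polyak and Tsybakov [13]), whereas for the value sequential methods reach $n^{-1/2}$ (Mokkadem and Pelletier [10]; Belitser, Ghosal and van Zanten [2]). For bounded convex functions of one variable, $n^{-1/2}$ is even attained uniformly (Carpentier *et al.* [3]). In Tchebycheff approximation of $f$ by $h_0,\dots,h_N$, the counterpart of convexity is Haar's condition for $h_0,\dots,h_N,f$. Under a slightly strengthened form of it, Walk [15], improving on Pantel [12], constructed a stochastic Remes algorithm which, for fixed $f\in C^2$ and suitable step sizes, estimates the optimal coefficients with order $n^{-1/2}$.

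In this paper it is shown that for $N\ge2$ no algorithm has this order uniformly, and the best uniform order is determined. The setting, a smooth extended system containing the constants, is described in Section 2. For the functions in the unit ball of $C^2$ which satisfy Haar's condition, the minimax order for the coefficient vector is

$$n^{-1/3}\quad\text{for sequential designs},\qquad(\log n/n)^{1/3}\quad\text{for fixed designs}.$$

Thus in the worst case all that can be gained by moving the observation points is a factor $(\log n)^{1/3}$. More smoothness does not restore $n^{-1/2}$. The sequential order is $n^{-s/(2s+2)}$ for $C^s$, and it is

$$n^{-1/2}(\log n/\log\log n)^2$$

for polynomial approximation of functions bounded and holomorphic in a disc. None of these orders depends on $N$. For $h_k(t)=t^k$ on $[0,1]$, the sequential orders hold for each of the coefficients $a_1^*,\dots,a_N^*$ separately.

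The lower bounds (Sect. 3) come from functions with two narrow spikes of almost equal height at the ends of the interval. A very small change in the two heights drives the best approximation through a whole family of Zolotarev polynomials. The upper bounds (Sect. 4) are attained by a Remes-type algorithm whose accuracy at a point is proportional to the distance of that point from the boundary.

The nearest deterministic results concern the continuity of best approximation. At each fixed $f$ there is a Lipschitz condition (Freud [6]; Newman and Shapiro [11]). Kroó [8] (see also [9]) determined the uniform modulus of continuity on smoothness classes without Haar's condition on $f$. For trigonometric polynomials of order $k$ and bounded $s$th derivative it is of order $\varepsilon^{s/(s+2k)}$. Under Haar's condition the interior alternation points cannot cluster (Lemma 1), so an instability has to come from the boundary. The passage from a modulus of continuity to a statistical lower bound is standard (Donoho and Liu [5]).

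## 2. THE MODEL

Let $N\ge2$ and $I=[-1,1]$, and let $\|\ \|$ be the maximum norm on $I$. Let $h_0=1,h_1,\dots,h_N\in C^\infty(I)$ span $V$. Assume that every nontrivial linear combination of $h_1',\dots,h_N'$ has at most $N-1$ zeros in $I$, counted with multiplicity. The case $h_k(x)=x^k$ is called the *polynomial case*.

Positive constants $c,C$ may change from line to line. They depend only on the $h_k$ and on the quantities $s,\alpha,\ell$ introduced below, and $a\asymp b$ means $cb\le a\le Cb$. The equivalence of all norms on $V$ will be used freely.

By Rolle's theorem, a nonzero $q\in V$ has at most $N$ zeros with multiplicity. Hence the continuous function $\det(h_k[z_0,\dots,z_j])_{j,k=0}^N$, formed with divided differences, has no zero on $I^{N+1}$. It may be assumed positive. By compactness, for $z_0<\dots<z_N$ and $q\in V$,

$$\det(h_k(z_j))\asymp\prod_{i<j}(z_j-z_i),\qquad\|q\|\le C\max_{0\le j\le N}|q[z_0,\dots,z_j]|.\tag{1}$$

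Let $\mathcal H$ be the set of $f\in C^1(I)$ for which the determinant of $h_0,\dots,h_N,f$ is positive at every increasing $(N+2)$-tuple. Up to the sign of $f$, this is Haar's condition. The quotient of Wronskians

$$Df:=W(h_0,\dots,h_N,f)/W(h_0,\dots,h_N)$$

is a differential operator of order $N+1$ with smooth coefficients and leading coefficient 1. By Pólya's mean value theorem (see [4, Chap. 3]), $f\in C^{N+1}(I)$ and $Df>0$ imply $f\in\mathcal H$.

For $f\in\mathcal H$, let $p_f\in V$ be the best approximation, and put $e:=f-p_f$ and $\lambda=\lambda(f):=\|e\|$. Let $x_0<\dots<x_{N+1}$ be an alternant. The function $e$ takes no value more than $N+1$ times. Therefore $x_0=-1$, $x_{N+1}=1$, and $e$ is strictly monotone on each $[x_i,x_{i+1}]$. Let $\sigma_i:=(-1)^{N+1-i}$, and let $\Delta_i>0$ be the determinant of $h_0,\dots,h_N$ at the alternant with $x_i$ omitted. Expansion of the determinants of $h_0,\dots,h_N,e$ and of $h_0,\dots,h_N,q$ gives

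$$e(x_i)=\sigma_i\lambda,\qquad\sum_i\sigma_i\Delta_iq(x_i)=0\quad(q\in V).\tag{2}$$

Put

$$\gamma_0=\gamma_1:=1+x_1,\qquad\gamma_N=\gamma_{N+1}:=1-x_N,\qquad\gamma_i:=1\quad(1<i<N),$$

and $\gamma:=\min\{\gamma_1,\gamma_N\}$.

For $s\in\mathbb N$ and $\theta\ge0$ define

$$\mathcal F_s(\theta):=\{f\in\mathcal H\cap C^s(I);\ \max_{0\le j\le s}\|f^{(j)}\|\le1,\ \lambda(f)\ge\theta\},\qquad\mathcal F_s:=\mathcal F_s(0).$$

In the polynomial case, $\mathcal A$ denotes the set of $f\in\mathcal H$ which extend holomorphically to $|z|<2$ with $|f(z)|\le1$.

The observations are $f(X_t)+U_t$, $t=1,\dots,n$, with independent standard normal $U_t$. In a *sequential* design, $X_t$ may depend on earlier observations and on an independent randomization. In a *fixed* design the $X_t$ are constants. Fix $\alpha\in(0,\frac12)$. Let $r_n(\mathcal F)$ be the infimum of all $r$ for which some sequential design and some estimate $\hat p\in V$ satisfy

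$$P_f(\|\hat p-p_f\|>r)\le\alpha\qquad\text{for all }f\in\mathcal F.$$

The corresponding quantity for fixed designs is $r_n^{\rm fix}(\mathcal F)$. For sequential estimation of the single number $\ell(p_f)$, where $\ell$ is a linear functional on $V$, it is $r_n(\mathcal F,\ell)$.

Two lemmas describe the alternant.

**LEMMA 1.** *Let $f\in\mathcal H$.*

(a) *If $\omega$ is the oscillation of $e$ on $[a,b]\subset I$, then for $a<x<b$*

$$e'(x)\ge-\frac{C\omega}{x-a},\qquad(-1)^Ne'(x)\ge-\frac{C\omega}{b-x},\qquad|e'(x)|\le\frac{C\omega}{\min\{x-a,b-x\}}.\tag{3}$$

(b) *There is a constant $c_0>0$ with $x_{i+1}-x_i\ge c_0$ for $1\le i\le N-1$.*

(c) *If $q\in V$, $\delta\ge0$ and $\sigma_iq(x_i)\ge-\delta\gamma_i$ for all $i$, then $\|q\|\le C\delta$.*

*Proof.* (a) After subtraction of a constant, $|e|\le\omega$ on $[a,b]$. Let $q\in V$ interpolate $e$ at points $z_j=z_0+j\varepsilon$ of $[a,b]$, $j=0,\dots,N$. By (1), $\|q\|\le C\omega\varepsilon^{-N}$. The algebraic polynomial $P$ of degree at most $N$ with the same values at the $z_j$ satisfies

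$$|P'(z_j)|\le C\omega/\varepsilon,\qquad|(q-P)'(z_j)|\le C\varepsilon^N\|q^{(N+1)}\|\le C\omega.$$

Thus $|q'(z_j)|\le C\omega/\varepsilon$.

The definition of $\mathcal H$ gives $(e-q)(x)\prod_j(x-z_j)\ge0$, hence $(-1)^{N-j}(e-q)'(z_j)\ge0$. The first two inequalities follow with $[z_0,z_N]=[a,x]$ and $[z_0,z_N]=[x,b]$. For the third, take $N\varepsilon=\min\{x-a,b-x\}$ and use both $x=z_N$ and $x=z_{N-1}$.

(b) Apply (3) to $I$. Since $e$ decreases by $2\lambda$ on $[x_{N-1},x_N]$, the first inequality gives $x_{N-1}\le1-c$. Likewise the second gives $x_2\ge-1+c$. Hence, for $1\le i\le N-1$, an interval $[x_i,x_{i+1}]$ of length less than $c/2$ lies in $[-1+c/2,1-c/2]$. There $|e'|\le C\lambda$, which bounds its length from below.

(c) By (b), $\prod_{j\ne i}|x_i-x_j|\asymp\gamma_i$. By (1), the $\Delta_i$ can therefore be divided by a common factor so that $\Delta_i\asymp1/\gamma_i$. The terms of the sum in (2) are then all at least $-C\delta$, and their sum is zero. So $|q(x_i)|\le C\delta\gamma_i$. Consequently $|q[x_0,\dots,x_j]|\le C\delta$ for $j\le N$, and (1) applies. ∎

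**LEMMA 2.** (a) *If $f\in\mathcal F_s$, then $\gamma\ge c\lambda^{1/s}$.*

(b) *If $f\in\mathcal A$ and $\lambda\ge(2/3)^\nu$ with an integer $\nu\ge C$, then $\gamma\ge c(\log\nu/\nu)^2$.*

*Proof.* (a) Since $\|p_f\|\le2$, one has $\|e\|_{C^s}\le C$. The Landau–Kolmogorov inequality $\|e'\|\le C\|e\|^{1-1/s}\|e\|_{C^s}^{1/s}$ yields $2\lambda\le\gamma\|e'\|\le C\gamma\lambda^{1-1/s}$.

(b) We first show that $|e'|\le C\lambda$ on $[x_1,x_N]$. On $[-\frac12,\frac12]$ this bound follows from (3), and so does $e'(x)\ge-C\lambda$ for $\frac12\le x<x_N$. For such $x$, take fixed distinct $z_1,\dots,z_{N-1}\in[-\frac12,0]$. Since $e^{(N+1)}\ge0$,

$$e'[z_1,\dots,z_{N-1},x,x_N]\ge0.$$

Writing this out and using $e'(x_N)=0$ gives $e'(x)\le C\lambda$. The left part of the interval is symmetric.

Let $P$ be the Taylor polynomial of $f$ at 0 of degree $\nu$. Then $\|f'-P'\|\le C(2/3)^\nu\le C\lambda$. So $P'-p_f'$ is bounded by $C\lambda$ on $[x_1,x_N]$, an interval of length at least $c_0$. Tchebycheff's bound for the growth of a polynomial outside an interval gives

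$$|e'|\le C\lambda\exp(C\nu\sqrt{\gamma_N})\qquad\text{on }[x_N,1].$$

Integration over $[x_N,1]$ shows that $t:=\nu\sqrt{\gamma_N}$ satisfies $\nu^2\le Ct^2\exp(Ct)$. Hence $t\ge c\log\nu$. The same argument applies to $\gamma_1$. ∎

## 3. LOWER BOUNDS

The orders in question are

$$\rho_n(s,\theta):=\min\{n^{-s/(2s+2)},\,n^{-1/2}\theta^{-1/s}\},\qquad\rho_n^*:=n^{-1/2}\Big(\frac{\log n}{\log\log n}\Big)^2,$$

where the second term of the minimum is omitted for $\theta=0$.

**THEOREM 1.** *Under the assumptions of Section 2, for $n\ge C$ and $0\le\theta\le c$,*

$$r_n(\mathcal F_s(\theta))\ge c\rho_n(s,\theta).$$

*In the polynomial case also $r_n(\mathcal A)\ge c\rho_n^*$. In that case both bounds hold for $r_n(\,\cdot\,,\ell)$ as well, unless $\ell$ is a linear combination of the evaluations at $-1$ and $1$.*

**THEOREM 2.** *Under the assumptions of Section 2, $r_n^{\rm fix}(\mathcal F_2)\ge c(\log n/n)^{1/3}$ for $n\ge C$.*

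All functions used in the two proofs satisfy $Df>0$. In the polynomial case this means $f^{(N+1)}>0$, as in the example of [15].

A *spike of width $d$* is a function $u\in C(I)$ with $0\le u\le1=u(1)$ and $u\le d$ on $[-1,1-d]$. A function $f\in\mathcal H$ is *of type $(d,\tau)$* if, for some such spike,

$$|f(x)-(1+\tau)u(x)-\sigma_0(1-\tau)u(-x)|\le d\qquad(x\in I).$$

Let $Z$ be the compact set of all $q\in V$ with $\|q\|=1$ and $q(y_i)=(-1)^{N-i}$ at some points $-1=y_1<\dots<y_N=1$. In the polynomial case these are normalized Zolotarev polynomials. Put

$$Z_\pm:=\{q\in Z;\ q'(\pm1)=0\}.$$

For $q\in Z$, the derivative $q'$ vanishes at $y_2,\dots,y_{N-1}$ and has at most $N-1$ zeros. Hence $Z_+$ and $Z_-$ are disjoint.

**LEMMA 3.** *There is a constant $K$ with the following property. Along any sequence of functions $f$ of type $(d,\tau)$ with $d\to0$ and $|\tau|\le Kd$, one has $\lambda\to\frac12$, $x_1\to-1$, $x_N\to1$, and every limit point $q$ of the bounded sequence $2p_f$ lies in $Z$. If $\tau=Kd$ throughout, then $q\in Z_-$. If $\tau=-Kd$ throughout, then $q\in Z_+$.*

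*Proof.* Eventually $|\tau|\le1$, so that $\|p_f\|$ and $\|p_f'\|$ are bounded independently of $K$. The constants below are also independent of $K$. First,

$$2\lambda\ge e(1)-e(1-d)\ge1+\tau-Cd.\tag{4}$$

The span of $h_1',\dots,h_N'$, being a Haar space, contains a positive function [7, Chap. II]. So there is a constant or increasing $q_0\in V$ with $q_0(1)=1$ and $q_0(-1)=\sigma_0$. It satisfies $\|f-q_0/2\|\le\frac12+o(1)$, whence $\lambda\to\frac12$.

Pass to a subsequence with $2p_f\to q$ and $x_i\to y_i$ for $1\le i\le N$. By Lemma 1(b) the $y_i$ are distinct. Since $f\to0$ locally uniformly on $(-1,1)$, one has $\|q\|\le1$. Then $f(1)\to1$ and $f(-1)\to\sigma_0$ force $q(1)=1$ and $q(-1)=\sigma_0$. These values, together with (2) for the interior $y_i$, give $q(y_i)=(-1)^{N-i}$ for all $i$.

If $y_1>-1$, then $q'$ vanishes at $y_1,\dots,y_{N-1}$ and, by Rolle's theorem, in $(-1,y_1)$. This is impossible because $q$ is not constant. Thus $y_1=-1$, likewise $y_N=1$, and $q\in Z$.

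Now let $\tau=Kd$. One has $\sigma_0f(-1)\le1-\tau+Cd$ and $\sigma_0f(x_1)\ge-Cd$. By (2) and (4),

$$\sigma_0\big(p_f(x_1)-p_f(-1)\big)=2\lambda-\sigma_0\big(f(-1)-f(x_1)\big)\ge2\tau-Cd.$$

Choose $K$ so large that the right side is positive. Division by $1+x_1$ and passage to the limit give $\sigma_0q'(-1)\ge0$. Since $\sigma_0q$ has a maximum at $-1$, it follows that $q'(-1)=0$. For $\tau=-Kd$ the two ends are interchanged. ∎

To handle single functionals in the polynomial case, let $T_k$ be the Tchebycheff polynomials, and let $b(q)$ be the coefficient of $T_N$ in $q$. The rational comparison function in the next proof is a classical device of Tchebycheff and Bernstein (see [1]).

**LEMMA 4.** *In the polynomial case, $b>0$ on $Z_-$ and $b<0$ on $Z_+$. The only $q\in Z$ with $b(q)=0$ is $T_{N-1}$. If $\ell$ is not a linear combination of the evaluations at $\pm1$, then*

$$|\ell(q)-\ell(T_{N-1})|\ge c|b(q)|^{N-1}\qquad\text{for }q\in Z,\ |b(q)|\le c.$$

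*Proof.* For $q\in Z_\pm$, the zeros of $q'$ are $y_2,\dots,y_{N-1}$ and $\pm1$. Since $q'>0$ on $(y_{N-1},1)$, the sign of $b(q)$ is as stated.

For $|t|\le\frac12$, $x=\cos\varphi$ and $z=\exp(i\varphi)$ put

$$R_t(x):=\operatorname{Re}\Big(z^{N-1}\frac{1+tz}{1+t/z}\Big)=tT_N(x)+(1-t^2)\sum_{k\ge0}(-t)^kT_{|N-1-k|}(x).$$

This equals $\cos((N-1)\varphi+2\arg(1+tz))$. Hence $\|R_t\|=1$, and $R_t(y_i')=(-1)^{N-i}$ at some points $-1=y_1'<\dots<y_N'=1$. Let $Q_t$ be obtained from $R_t$ by deleting the terms with $k\ge N$, so that $\|R_t-Q_t\|\le C|t|^N$.

Let $q\in Z$ and $b(q)=t$. Then $S:=q-Q_t$ has degree at most $N-1$, and

$$(-1)^{N-i}S(y_i)\ge-C|t|^N,\qquad(-1)^{N-i}S(y_i')\le C|t|^N.$$

Both sets of points are uniformly separated, because $q'$ and $R_t'$ are uniformly bounded. The second inequality gives

$$S[y_1,\dots,y_N]=S[y_1',\dots,y_N']\le C|t|^N.$$

By the first, each of the $N$ terms of the divided difference on the left is at least $-C|t|^N$. So every term is $O(|t|^N)$, and $\|q-Q_t\|\le C|t|^N$. In particular $q=T_{N-1}$ if $t=0$.

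For $1\le k\le N-1$, the coefficient of $t^k$ in $Q_t$ is $(-1)^k(T_{N-1-k}-T_{N+1-k})$. These $N-1$ polynomials form a basis of $\{p\in V;\ p(-1)=p(1)=0\}$. Thus $\ell$ does not annihilate all of them, and the last assertion follows. ∎

*Proof of Theorem 1.* Under any design, the Kullback–Leibler divergence between the laws of the observations for $f$ and $g$ is $\frac12E_f\sum_t(f-g)^2(X_t)$. Pinsker's inequality and the two-point argument [14, Chap. 2] therefore give the following statement. If

$$\sum_{t=1}^n(f-g)^2(X_t)\le(1-2\alpha)^2\quad\text{surely},\tag{5}$$

then no error bound smaller than $\frac12\|p_f-p_g\|$ holds with probability at least $1-\alpha$ for both $f$ and $g$. The same is true for $\ell$, with $\frac12|\ell(p_f-p_g)|$.

Fix $f_0\in C^\infty(I)$ with $Df_0=1$, and take $f_0(x)=x^{N+1}/(N+1)!$ in the polynomial case. For a spike $u$ of small width $d$ put

$$g_\tau(x):=(1+\tau)u(x)+\sigma_0(1-\tau)u(-x)+d^2f_0(x),\qquad|\tau|\le Kd.\tag{6}$$

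The spikes will be chosen so that $Dg_\tau>0$. Then $g_\tau$ is of type $(d,\tau)$, and its best approximation $p_\tau$ depends continuously on $\tau$. Since $Z_+$ and $Z_-$ are disjoint and compact, Lemma 3 gives, for all small $d$,

$$\|p_{Kd}-p_{-Kd}\|\ge c.\tag{7}$$

In the polynomial case, Lemmas 3 and 4 show that the range of $b(2p_\tau)$ contains a fixed neighbourhood of 0. Take $\tau,\tau'$ with $b(2p_\tau)=0$ and $b(2p_{\tau'})$ equal to a small fixed positive number. The same lemmas then give $|\ell(p_\tau-p_{\tau'})|\ge c$ for all small $d$.

Suppose that $Hd\sqrt n\ge1$ and that all functions $Hg_\tau$ belong to a class $\mathcal F$. Divide the interval between the two parameter values just found into $L=\lceil CHd\sqrt n\,\rceil$ equal parts. For large $C$, the functions $Hg_\tau$ at any two neighbouring division points satisfy (5). For at least one such pair the targets differ by at least $cH/L$. Therefore

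$$r_n(\mathcal F)\ge c/(d\sqrt n),\tag{8}$$

and in the polynomial case the same bound holds for $r_n(\mathcal F,\ell)$.

For $\mathcal F_s(\theta)$ take

$$u(x):=\big((x-1+d)/d\big)_+^\beta\tag{9}$$

with $\beta=\max\{s,N+1\}+1$. Then $Du=(1+O(d))u^{(N+1)}\ge0$, and similarly for $\sigma_0u(-x)$. So $Dg_\tau>0$. Moreover $\|g_\tau\|_{C^s}\le Cd^{-s}$, and $\lambda(g_\tau)\ge\frac13$ for small $d$. Let

$$H=\max\{3\theta,n^{-s/(2s+2)}\},\qquad d=C'H^{1/s}$$

with a large constant $C'$. Then $d$ is small, $Hg_\tau\in\mathcal F_s(\theta)$ and $Hd\sqrt n\ge1$. Now (8) is the first assertion.

For $\mathcal A$ take

$$u(x):=a\int_{-1}^x(x-t)^N\,T_\nu\Big(\frac{2t+d}{2-d}\Big)^2dt,$$

with $a>0$ determined by $u(1)=1$. This polynomial is increasing on $I$, satisfies $u^{(N+1)}\ge0$, and is at most $2^{N+1}a$ on $[-1,1-d]$. The part of the integral for $u(1)$ over $[1-d/2,1-d/4]$ shows that

$$1\ge a(d/4)^{N+1}T_\nu(1+d/2)^2\ge\tfrac14a(d/4)^{N+1}(1+\sqrt d)^{2\nu}.$$

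Hence $u$ is a spike of width $d$ for $\nu=\lceil Cd^{-1/2}\log(1/d)\rceil$. By Bernstein's inequality for ellipses, $|u(z)|\le5^{2\nu+N+1}$ for $|z|\le2$.

Choose $d=C'(\log\log n/\log n)^2$, with $C'$ so large that the last bound is at most $n^{1/4}$ for large $n$. With $H=1/(d\sqrt n)$ all $Hg_\tau$ then belong to $\mathcal A$, and (8) completes the proof. ∎

*Proof of Theorem 2.* Let $r>0$ be small. We use (6) and (9) with a real exponent $\beta\in[N+2,N+3]$ and

$$d:=r^{(\beta-1)/(2\beta-1)}.$$

As $\beta$ varies, $\log d$ covers an interval of length $c\log(1/r)$. All estimates below are uniform in $\beta$ as $r\to0$.

On $Z$ one has $q'(1)\ge0$ and $|q'(1)|+|q'(-1)|\ge c$. By Lemma 3 and continuity, there is therefore a $\tau$ with $p_\tau'(1)=|p_\tau'(-1)|\ge c$. Put $f:=g_\tau$. From $e'(x_N)=0$ and $x_N\to1$ it follows that $u'(x_N)\asymp1$. Thus $\zeta:=x_N-1+d$ is positive and

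$$\zeta^{\beta-1}\asymp d^\beta,\qquad\zeta\asymp r/d,\qquad d^2\le\zeta=o(d).$$

Fix a smooth $\chi$ with support in $[-\frac12,\frac12]$ and $\chi(0)=1$. Put

$$\psi(x):=\varepsilon\zeta\,\chi\big((x-x_N)/\zeta\big),\qquad g:=f-\psi.$$

On the support of $\psi$ one has $Df\ge cd^{-\beta}\zeta^{\beta-N-1}\ge c\zeta^{-N}$, whereas $|D\psi|\le C\varepsilon\zeta^{-N}$. So for a small fixed $\varepsilon>0$ we have $Dg>0$, and $g$ is again of type $(d,\tau)$. Both $f$ and $g$ have $C^2$-norm at most $Cd^{-2}$.

We claim that $q:=p_g-p_f$ satisfies

$$\|q\|\ge c\zeta/d.\tag{10}$$

It may be assumed that $\|q\|\le\zeta/d$, so that $|p_g'(-1)|\ge c$. By Lemma 3 the first interior alternation point $\tilde x$ of $g$ tends to $-1$. Hence $|g'(\tilde x)|=|p_g'(\tilde x)|\ge c$, which forces $\tilde x\le-1+d$. The error function of $g$ is $e-\psi-q$. Comparing its values at $-1,\tilde x$, and then at $x_N,1$, we obtain

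$$2\lambda(g)\le2\lambda(f)+Cd\|q\|,\qquad2\lambda(g)\ge2\lambda(f)+\varepsilon\zeta-Cd\|q\|.$$

This proves (10).

With $H=cd^2$, the functions $Hf$ and $Hg$ lie in $\mathcal F_2$, and their best approximations differ by at least $cr$. The functions themselves differ by at most $Crd$, and only at points $x$ with $0\le d^2-(1-x)^2\le Cr$. For a fixed design, the sum in (5) for this pair is thus at most

$$Cr^2d^2\,\#\{t;\ 0\le d^2-(1-X_t)^2\le Cr\}.$$

Integrate this bound with respect to $\log d$. Each $t$ contributes at most $Cr^3$. So for some admissible $d$ the sum is at most $Cnr^3/\log(1/r)$. For $r=c(\log n/n)^{1/3}$ with small $c$, condition (5) holds, and the theorem follows. ∎

## 4. AN ALGORITHM WITH THE OPTIMAL RATE

The algorithm alternates between solving a discrete approximation problem and refining the grid near the extremal points. As in [3], the accuracy increases geometrically from stage to stage, so that the last stages determine the cost.

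The parameters are $\delta\in(0,1]$, a negative power $d$ of 2, and a power $M$ of 2 with $M\ge m$. The integer $m\ge12$ and a constant $C_1$ will be fixed in Lemma 5.

Fix an integer $\kappa\ge\max\{2,1/c_0\}$. Each of the intervals $\pm[1-2^{1-j},1-2^{-j}]$ with $d\le2^{-j}\le\frac12$ is cut into $\kappa$ equal *blocks*. Each block $B$ is cut into $M$ equal *cells*, numbered $1,\dots,M$ from the left. A cell $A\subset B$ has the weight $w_A:=|B|$. For a function $g$, let $g_A$ be its mean over a prescribed finite set of interior points of $A$. The points $-1+2j/N$, $j=0,\dots,N$, serve as additional one-point cells of weight $d$.

To *subdivide* a pair of indices $a\le b$ means to select at most $m+1$ indices from $a$ to $b$, both included, with consecutive differences at most $\lceil(b-a)/m\rceil$. For every block $B$ and every sign $\sigma$, a list of at most $3m+1$ cells of $B$ is kept. Initially it is obtained by subdividing $(1,M)$. For $k=\log_2M,\dots,1,0$, with $\delta_k:=2^k\delta$, stage $k$ consists of three steps.

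1. For every listed or additional cell $A$, obtain an estimate $Y_A$ of $f_A$.
2. Find $\hat p\in V$ and the least $\hat\lambda\in\mathbb R$ such that $|Y_A-\hat p_A|\le\hat\lambda+\delta_kw_A$ for all these cells.
3. In the list for $(B,\sigma)$, call $A$ *high* if $\sigma(Y_A-\hat p_A)$ is within $C_1\delta_k|B|$ of its maximum over the list. Let $a$ and $b$ be the first and last high indices. Let $a^-$ precede $a$ and $b^+$ follow $b$ in the list, with $a^-=a$ or $b^+=b$ if there is no such index. Form the new list by subdividing $(a^-,a)$, $(a,b)$ and $(b,b^+)$.

The output is the $\hat p$ of stage 0.

**THEOREM 3.** *Under the assumptions of Section 2, for $n\ge C$ and $0\le\theta\le c$,*

$$r_n(\mathcal F_s(\theta))\asymp\rho_n(s,\theta),\qquad r_n^{\rm fix}(\mathcal F_2)\asymp(\log n/n)^{1/3},$$

*and in the polynomial case $r_n(\mathcal A)\asymp\rho_n^*$. The upper bounds are attained by the above algorithm, with parameters depending on the class. They remain valid if, given the past, the $U_t$ merely have mean zero and variance at most 1.*

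The deterministic part of the proof is the following lemma.

**LEMMA 5.** *Constants $m,C_1,C_2$ can be chosen with this property. If $f\in\mathcal H$, $C_2\lambda\le M\delta$, and*

$$|Y_A-f_A|\le\delta_kw_A\tag{11}$$

*for all estimates of all stages, then the output satisfies $\|\hat p-p_f\|\le C(\lambda+\delta)$. If in addition $\gamma\ge2d$, then $\|\hat p-p_f\|\le C\delta$.*

*Proof.* The pair $(p_f,\lambda)$ is feasible in step 2. Hence $q:=\hat p-p_f$ satisfies

$$|e_A-q_A|\le\lambda+2\delta_kw_A\tag{12}$$

for all cells used in stage $k$. Applied to the additional cells, this gives the first assertion.

Now let $\gamma\ge2d$. Call an interval $J$ *$\eta$-monotone* if one of $e'$, $-e'$ is at least $-\eta/|J|$ throughout $J$. In that case every subinterval $J'$ is $(\eta|J'|/|J|)$-monotone. Also, for every $x\in J$ and every sign $\sigma$, some endpoint $y$ of $J$ satisfies $\sigma e(y)\ge\sigma e(x)-\eta$.

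For an arbitrary interval $J\subset I$, a subinterval of at most half its length avoids the first or the last quarter of $J$. So (3) shows that

$$J'\text{ is }\Big(C\frac{|J'|}{|J|}\operatorname{osc}_Je\Big)\text{-monotone if }J'\subset J,\ |J'|\le\tfrac12|J|.\tag{13}$$

In particular, every interval $J'$ of length at most 1 is $C\lambda|J'|$-monotone.

In the interior of each cell $A$ of a block choose a *node* $\xi_A$ with $e(\xi_A)=e_A$. Fix $i\in\{1,\dots,N\}$. Since $\gamma\ge2d$, the point $x_i$ lies between two consecutive nodes. Let $A^*$ be the one of their cells with the larger $\sigma_ie_A$, and let $B$ be its block. The two nodes are at most $3|B|/M$ apart. Therefore, if $C_2$ is large,

$$\sigma_ie_{A^*}\ge\lambda-C\lambda|B|/M\ge\lambda-\delta|B|.\tag{14}$$

The block $B$ is within $|B|$ of $x_i$, has distance at least $2|B|$ from $\pm1$, and has length at most $c_0/2$. Hence $|B|\le\gamma_i$ and $B\subset[x_{i-1},x_{i+1}]$. In particular, $\sigma_ie$ is unimodal on $B$.

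We show by induction, for all $i$ simultaneously, that at the start of stage $k$ the list for $(B,\sigma_i)$ has two properties:

* $A^*$ lies between its first and last cells, these included;
* the interval between the nodes of any two consecutive listed cells is $\delta_k|B|$-monotone.

At the first stage this follows from (13) and $C_2\lambda\le M\delta$.

Suppose that both properties hold at stage $k$. By (14), there is a listed cell $A'$, either $A^*$ or the nearest listed cell on one side of it, with

$$\sigma_ie_{A'}\ge\lambda-2\delta_k|B|.\tag{15}$$

By (12), $\sigma_iq_{A'}\ge-4\delta_k|B|$. Consecutive listed indices always differ by at most $\lceil M/m\rceil$, so all points of $A'$ are within $6|B|/m$ of $x_i$. Consequently

$$\sigma_iq(x_i)\ge-(4\delta_k+C\|q\|/m)\gamma_i.$$

For $i=0$ and $i=N+1$, the same inequality follows from (12) at $\pm1$. Lemma 1(c) gives $\|q\|\le C\delta_k+C\|q\|/m$. For large $m$ this yields

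$$\|q\|\le C\delta_k,\tag{16}$$

with $C$ independent of $m$ and $C_1$.

It follows that $q$ oscillates by at most $C\delta_k|B|$ on $B$. On the list, $\sigma_i(Y_A-\hat p_A)$ therefore equals $\sigma_ie_A$ up to a common additive constant and an error of at most $C_3\delta_k|B|$. Here $C_3$ is independent of $m$ and $C_1$. Put $C_1:=2C_3+2$.

By (15), the cell $A'$ is then high, so $A^*$ lies between $a^-$ and $b^+$. Also every high cell satisfies $\sigma_ie_A\ge\lambda-2C_1\delta_k|B|$. By unimodality, $e$ oscillates by at most $2C_1\delta_k|B|$ between the nodes of $a$ and $b$. The node intervals belonging to $(a^-,a)$ and $(b,b^+)$, unless degenerate, are $\delta_k|B|$-monotone by hypothesis.

Let $k\ge1$, and consider one of the three pairs, with index difference $L$ and node interval $J$. If $L\le m$, the new node intervals have length at most $2|B|/M$. By (13) and the choice of $C_2$, they are $\delta|B|$-monotone. If $L>m$, their length is at most

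$$(L/m+2)|B|/M\le6|J|/m.$$

They are then $(CC_1\delta_k|B|/m)$-monotone, by (13) for the middle pair and by passage to subintervals for the outer pairs. For large $m$, all new node intervals are thus $\delta_{k-1}|B|$-monotone. This completes the induction, and (16) for $k=0$ is the second assertion. ∎

*Proof of Theorem 3.* Only the upper bounds remain to be shown. Suppose that the estimates of stage $k$ satisfy, conditionally on the earlier observations,

$$E(Y_A-f_A)^2\le2^k\delta^2d\,w_A/R.\tag{17}$$

The lists have bounded length, and $\sum_Bd/|B|\le C$. By Tchebycheff's inequality, the probability that (11) fails somewhere is at most

$$\sum_k\sum_A\frac{2^{-k}d}{Rw_A}\le\frac CR.$$

Fix $R$ so that this is at most $\alpha/2$.

*Sequential designs.* Let $f_A$ be the value at the midpoint of $A$. Let $Y_A$ be the mean of $\lceil R2^{-k}/(\delta^2d\,w_A)\rceil$ new observations there, so that (17) holds. Take $M=M_0$, the least power of 2 with $M_0\ge\max\{m,C_2/\delta\}$. This is admissible in Lemma 5 because $\lambda\le1$. The number of observations is at most

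$$C(\delta d)^{-2}+C\log(2/\delta)\log(2/d)\le C(\delta d)^{-2}.$$

Thus one may take $\delta=C/(d\sqrt n)$.

For $\mathcal F_s(\theta)$ put $H=\max\{\theta,n^{-s/(2s+2)}\}$. By Lemma 2(a), one can choose $d\asymp H^{1/s}$ so that $\lambda\ge H$ implies $\gamma\ge2d$. Then $\delta\asymp\rho_n(s,\theta)$. If $\lambda<H$, then $H=n^{-s/(2s+2)}\le C\delta$. In either case Lemma 5 gives an error of at most $C\delta$.

For $\mathcal A$, Lemma 2(b) allows a choice $d\asymp(\log\log n/\log n)^2$ for which $\lambda\ge n^{-1/2}$ implies $\gamma\ge2d$. Again the error is at most $C\delta$, and now $\delta\asymp\rho_n^*$.

*Fixed designs.* Let $\delta$ be small, and let $M_0$ be as above. The design has two parts.

First, $\lceil C\delta^{-5/2}\rceil$ observations are taken at each of $\lceil\delta^{-1/2}\rceil+1$ equidistant points from $-1$ to $1$. Let $\tilde f$ be the piecewise linear interpolant of the means. Since $\|f''\|\le1$, Tchebycheff's inequality gives $\|\tilde f-f\|\le\delta$ with probability at least $1-\alpha/2$.

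Then, for $k=\log_2M_0,\dots,0$ in this order, the following *$k$th sample* is taken, where $R'$ is a large constant. Every block with $2^{-j}\ge\delta$ is divided into $M_0$ equal parts, and the midpoint of each part is observed $\lceil R'2^{-k}\delta^{-2}\rceil$ times. Each of the $N+1$ additional points is observed $\lceil R'2^{-k}\delta^{-3}\rceil$ times.

This design does not depend on the data, and it comprises at most $C\delta^{-3}\log(1/\delta)$ observations. So $\delta\asymp(\log n/n)^{1/3}$ is possible.

The algorithm is now run on the stored observations. Put

$$\Lambda:=\min\{1,\operatorname{dist}(\tilde f,V)+\delta\}.$$

Always $\delta\le\Lambda\le1$, and $\|\tilde f-f\|\le\delta$ implies $\lambda\le\Lambda\le\lambda+2\delta$. Let $M$ be the least power of 2 with $M\ge\max\{m,C_2\Lambda/\delta\}$. By Lemma 2(a), choose $d\asymp\sqrt\Lambda$ so that $\lambda\ge\Lambda/2$ implies $\gamma\ge2d$. Then $M\le M_0$ and $d\ge\delta$.

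Every cell of a block contains $M_0/M\ge c/d^2$ of the above midpoints. Let $f_A$ be the mean over these points, and in stage $k$ let $Y_A$ be the mean of the corresponding observations of the $k$th sample. Its conditional mean square error is at most $C2^k\delta^2d^2/R'$. The same holds for the additional cells, because $\delta\le Cd^2$. As $d\le\kappa w_A$, condition (17) is fulfilled for large $R'$.

Thus, with probability at least $1-\alpha$, Lemma 5 applies and either $\gamma\ge2d$ or $\lambda<2\delta$. In both cases $\|\hat p-p_f\|\le C\delta$. ∎

*Remarks.* (a) The lower bounds are compatible with the limit theorem of [15], in which $f$ is fixed. By Theorem 3, for $C^2$ functions with minimal error at least $\theta$, the best uniform factor in front of $n^{-1/2}$ is of order $\theta^{-1/2}$ once $n\ge\theta^{-3}$. If only $\|f\|\le1$ is required, then (8) with $H\asymp1$ and $d\asymp n^{-1/2}$ shows that no estimate of $p_f$ is uniformly consistent.

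(b) The proofs contain a deterministic result. For small $\varepsilon$,

$$\sup\{\|p_f-p_g\|;\ f,g\in\mathcal F_s,\ \|f-g\|\le\varepsilon\}\asymp\varepsilon^{s/(s+1)}.$$

The lower bound is (7), scaled by $H\asymp\varepsilon^{s/(s+1)}$ with $d\asymp H^{1/s}$. For the upper bound, $\|f-p_g\|\le\lambda+2\varepsilon$ together with Lemmas 1(c) and 2(a) gives $\|p_f-p_g\|\le C\min\{\varepsilon\lambda^{-1/s},\lambda+\varepsilon\}$. Unlike the exponent in [8], this one does not depend on the dimension.

(c) The minimal error and the values $p_f(1)=f(1)-\lambda$ and $p_f(-1)=f(-1)-\sigma_0\lambda$ are uniformly Lipschitz functions of $f\in\mathcal H$. This explains the exception in Theorem 1. For $N=1$ the two endpoint values determine $p_f$, which is the reason for the assumption $N\ge2$.

## REFERENCES

1. N. I. ACHIESER, "Theory of Approximation," Ungar, New York, 1956.
2. E. BELITSER, S. GHOSAL, AND H. VAN ZANTEN, Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function, *Ann. Statist.* **40** (2012), 2850–2876.
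3. A. CARPENTIER, C. ROUYER, A. TSYBAKOV, AND A. AKHAVAN, Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension, arXiv:2607.12938, 2026.
4. W. A. COPPEL, "Disconjugacy," Lecture Notes in Mathematics Vol. 220, Springer-Verlag, Berlin, 1971.
5. D. L. DONOHO AND R. C. LIU, Geometrizing rates of convergence, II, *Ann. Statist.* **19** (1991), 633–667.
6. G. FREUD, Eine Ungleichung für Tschebyscheffsche Approximationspolynome, *Acta Sci. Math. (Szeged)* **19** (1958), 162–164.
7. S. KARLIN AND W. J. STUDDEN, "Tchebycheff Systems: With Applications in Analysis and Statistics," Interscience, New York, 1966.
8. A. KROÓ, The correctness problem for best approximations by trigonometric polynomials in the class $W_0^rH[\omega]_C$, *Mat. Zametki* **22** (1977), 85–101.
9. A. KROÓ, The continuity of best approximations, *Acta Math. Acad. Sci. Hungar.* **30** (1977), 175–188.
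10. A. MOKKADEM AND M. PELLETIER, A companion for the Kiefer–Wolfowitz–Blum stochastic approximation algorithm, *Ann. Statist.* **35** (2007), 1749–1772.
11. D. J. NEWMAN AND H. S. SHAPIRO, Some theorems on Čebyšev approximation, *Duke Math. J.* **30** (1963), 673–681.
12. M. PANTEL, "Adaptive Verfahren der stochastischen Approximation," Dissertation, Universität Essen, 1979.
13. B. T. POLYAK AND A. B. TSYBAKOV, Optimal order of accuracy of search algorithms in stochastic optimization, *Problems Inform. Transmission* **26** (1990), 126–133.
14. A. B. TSYBAKOV, "Introduction to Nonparametric Estimation," Springer, New York, 2009.
15. H. WALK, A stochastic Remes algorithm, *J. Approx. Theory* **49** (1987), 79–92.
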